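# Insecurity problem for first-order assertions reduces to the theory of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a protocol with assertions, agents send logical formulas that certify facts about encrypted terms. Ramanujam, Sundararajan and Suresh showed that, for finitely many sessions, the insecurity problem is in NP when these formulas are existentially quantified equalities. In this paper we allow all first-order formulas over term equality, regular tree predicates, and the relations of an arbitrary structure $\mathfrak D$ of data values. Terms are built from free constructors, and destructors return an argument. Data values may be hidden inside terms, but the intruder can use any of them. The intruder may send every consequence of its knowledge under a possible-worlds semantics, which agrees with the earlier proof system on existentially quantified equalities.

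From a protocol, a secret and a bound on the number of sessions, we compute a first-order formula *about data alone* which holds in $\mathfrak D$ exactly when there is an attack. The formula does not depend on $\mathfrak D$. Hence bounded-session insecurity is decidable if and only if the first-order theory of $\mathfrak D$ is. This covers Presburger arithmetic and real arithmetic, and one can also decide whether a protocol is secure over every prime field. The problem is not elementary, and it becomes undecidable if assertions may compare the lengths of terms.

## 1 Introduction

### 1.1 Background

In the Dolev-Yao model [DY83], messages are terms, and an intruder who owns the network may send any term that it can derive from those it has seen. Protocols for voting, credentials and payments also use certificates, typically zero-knowledge proofs, which reveal a fact about a term while hiding its contents. A certificate can be modelled as one more kind of term [BMU08]. The model of *assertions* [RSS17, RSS22] treats it as a formula, with which the intruder can reason. This matters because two harmless certificates may together give away a secret, or yield a third certificate that an honest agent will accept.

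### 1.2 The insecurity problem

The *insecurity problem* asks whether some run of a protocol reveals a given secret. It is undecidable in general [DLMS04], and NP-complete for a bounded number of sessions when only terms are sent [RT03]. Ramanujam, Sundararajan and Suresh [RSS22, RSS24] extend the NP bound to assertions $\exists\vec x.\,t\bowtie u$, where $\bowtie$ is equality. They also handle conjunction, predicates, a *says* connective and membership in fixed lists of names. They leave full disjunction open.

Many certificates lie outside this language. A range proof needs order, a proof that a payment balances needs addition, and a proof of non-revocation needs negation. A proof that an arbitrarily long list consists of valid ballots needs recursion. We ask how much agents may say before insecurity becomes undecidable.

**Example 1.1.** Let the data be integers, and write $\mathit{Val}(c,x)$ for $\exists y.\,c\bowtie\{x\}_y$. An agent publishes $c_1=\{p_1\}_{k_1}$ and $c_2=\{p_2\}_{k_2}$, under secret keys, together with the following assertion, provided it is true:
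$$\exists x_1x_2.\ \mathit{Val}(c_1,x_1)\wedge \mathit{Val}(c_2,x_2)\wedge 0\le x_1\le 10\wedge 0\le x_2\le 10\wedge x_1+x_2=q .$$
The secret is the assertion $\mathit{Val}(c_1,p_1)$. It leaks exactly when $(p_1,p_2,q)$ is $(0,0,0)$ or $(10,10,20)$. This condition mentions only integers.

### 1.3 Our contribution

We show that such a condition exists for every protocol with first-order assertions, even when the intruder is active. We assume a bounded number of sessions, free constructors, destructors that return an argument, and data values that are available to everyone. Reasoning is semantic: the intruder can assert a formula if it is true under every reinterpretation of the terms that the intruder cannot assemble, provided distinct terms stay distinct. On the core language of [RSS22], this is exactly the intruder of that paper (Theorem 2.4).

Our main result (Theorem 4.3) computes a first-order formula $\Psi(\vec p)$ about data such that, **for every data structure $\mathfrak D$ and all parameter values $\vec d$, there is an attack if and only if $\mathfrak D\models\Psi(\vec d)$.** Insecurity is therefore many-one equivalent to the theory of $\mathfrak D$. For linear integer arithmetic and for real arithmetic we can compute the set of all insecure parameter values. Since $\Psi$ does not depend on $\mathfrak D$, we can also decide security over all prime fields at once.

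The NP proofs "zap" the terms invented by the intruder to a fixed name. With negation this destroys derivations, and it does not help to preserve terms down to some fixed depth.

**Example 1.2.** Suppose the intruder holds a ciphertext $c$ that it cannot open. It must choose $x$ and assert $\neg\exists y.\,c\bowtie\{x\}_y$, having received no assertions. If it builds $x$ using $c$, at any depth, it succeeds, since no term is a proper subterm of itself. If it builds $x$ without $c$, then $c$ might well be an encryption of $x$, and it fails.

**Example 1.3.** Suppose the intruder is told that one of $c_1,c_2$ encrypts $0$ and the other encrypts $1$. It must form a list of copies of $c_1$ and $c_2$, and assert that an odd number of entries encrypt $1$. It succeeds exactly when each of $c_1,c_2$ occurs an odd number of times.

Thus an attack is a choice of terms followed by a universal quantifier over substitutions acting *inside* those terms. This is a second-order condition, and it is not covered by the decidability of first-order logic over terms. Indeed, comparing lengths keeps that logic decidable [ZSM06] but makes insecurity undecidable (Theorem 6.3).

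The proof has two main steps. Theorem 3.8 shows that what the intruder can assert about a tuple of terms depends only on a bounded top part of the tuple, annotated with finite-state information about the rest. Theorem 5.6 gives a zap that preserves this information at all stages of a run simultaneously.

### 1.4 Related Work: Term Algebras and Logics of Knowledge

The first-order theory of a term algebra is decidable [Mal71], also with regular predicates [CD94]. Kuncak and Rinard [KR03] reduce theories of terms over a base structure to the theory of that structure. Lemmas 3.5–3.7 belong to this tradition, and use the bounded-quantifier method of [FR79]. We prove them because we need embeddings and bounds that are uniform in $\mathfrak D$.

The analysis of where a term originates (Lemma 5.1) is due to [RT03], and we borrow the words "typed" and "zap" from [RSS22]. Deducibility constraints with equalities and disequalities are decided in [CCZ10]. Those tests concern the actual terms of a run, like our guards, rather than what the intruder can conclude from certificates.

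Defining knowledge by reinterpreting messages is an established idea [GHPR05, CD07]. The decision procedure for alpha-beta privacy [FMV24] also accounts for the intruder's logical inferences, about privacy variables with finite domains. We know of no earlier decidability result for communicated assertions with unrestricted negation and quantification, or with arithmetic on hidden values.

### 1.5 Organization of the paper

Section 2 defines terms, assertions and entailment. Section 3 reduces entailment to the theory of the data. Section 4 defines runs and states the main theorem, which is proved in Section 5. Section 6 gives applications, adds predicates and *says*, and treats lengths. Section 7 lists open questions. Some proofs are deferred to the appendices.

## 2 The Dolev-Yao model: terms, data and formulas

### 2.1 Terms: Syntax and Derivation System

Let $L$ be a finite relational vocabulary, and let $\mathfrak D$ be an $L$-structure with non-empty domain $\Delta$. Functions are represented by their graphs. The elements of $\Delta$ are **data values**. We also have an infinite set $\mathcal N$ of names, a set of variables, and a finite set $\Sigma$ of constructors of positive arity, which includes pairing. We write $\mathit{ar}$ for the largest arity. Terms are given by
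$$t:=x\mid n\mid d\mid \mathsf f(t_1,\dots,t_k)\qquad(n\in\mathcal N,\ d\in\Delta,\ \mathsf f\in\Sigma).$$
Terms of the last kind are *compound*, and the others are *leaves*. $\mathcal T$ is the algebra of ground terms. We write $\mathsf{st}(X)$ for the set of subterms of $X$, and $\langle X\rangle$ for its closure under constructors. The height $\mathsf{ht}$ of a leaf is $0$, and that of a tuple is the largest height of a component.

There are finitely many **destructor rules**, each of the form
$$\frac{\mathsf f(l_1,\dots,l_k)\qquad l'_1\quad\cdots\quad l'_j}{l_i}.$$
The patterns are built from variables and names. Every variable of the rule must occur in the *major premise* $\mathsf f(l_1,\dots,l_k)$. This format covers projections and symmetric and asymmetric decryption, with or without explicit randomness. Hashes and commitments can be constructors without a rule.

For finite $S$, the set $D(S)$ of **derivable** terms is the least set that contains $S\cup\Delta$ and is closed under constructors and all instances of destructor rules. A proof is *normal* if no major premise is concluded by a constructor. Since a destructor returns an argument, every derivable term has a normal proof. All major premises in a normal proof lie in $\mathsf{st}(S)$.

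**Definition 2.1.** A derivable compound term is **transparent** if all its arguments are derivable, and **opaque** otherwise. The **blocks** of $S$ are the derivable leaves and the opaque terms.

**Observation 2.2.** $D(S)$ is a free $\Sigma$-algebra on the blocks of $S$. The blocks other than data values lie in $\mathsf{st}(S)$. Membership in $D(S)$, and the decomposition of a term into blocks, can be computed knowing only which data values in the input are equal.

Indeed, saturate $S$ to a set $H\subseteq\mathsf{st}(S)$ by applying destructors whose major premise is in $H$ and whose other premises are in $\langle H\cup\Delta\rangle$. A compound member of $\langle H\cup\Delta\rangle$ outside $H$ has all its arguments in $\langle H\cup\Delta\rangle$. So this closure is closed under destructors, and equals $D(S)$. Splitting transparent terms until none remain gives the unique decomposition into blocks.

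### 2.2 Formulas

An *automaton* has a finite set $Q$ of states and a function $Q^k\to Q$ for each $k$-ary constructor. It gives all names the same state, and gives each data value a state determined by the unary relations of $L$ that it satisfies. Every ground term thus has a state $\tau(t)$. A **regular predicate** is a set $\mathcal L=\tau^{-1}(F)$ with $F\subseteq Q$.

By taking a product, we assume that one automaton serves for all predicates under discussion. We also assume that $\tau(t)$ tells whether $t$ is a name, a data value or compound, and in the last case gives its constructor.

**Assertions** are given by
$$\alpha:=t\bowtie u\mid \mathsf r(t_1,\dots,t_k)\mid t\in\mathcal L\mid\neg\alpha\mid\alpha\wedge\alpha\mid\exists x.\alpha\qquad(\mathsf r\in L).$$
We use $\vee,\to,\forall$ as abbreviations. Quantified variables come from a reserved set, and do not occur free in assertions. Truth is evaluated in $\mathcal T$, with $\bowtie$ as identity. The atom $\mathsf r(\vec t)$ holds if the $t_i$ are data values related by $\mathsf r$ in $\mathfrak D$.

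The **public terms** $\mathsf{pubs}(\alpha)$ are the terms at the outermost term positions of $\alpha$ that contain no quantified variable. Replacing these occurrences by distinct new variables gives the **template** $\alpha^\circ(\vec z)$, so that $\alpha=\alpha^\circ(\vec t)$ for the tuple $\vec t$ of public terms. In general, a template is any formula without names or data values.

### 2.3 Entailment for Assertions

**Definition 2.3.** A **reading** of $S$ is a homomorphism $\theta:D(S)\to\mathcal T$ that fixes data values and derivable names. It is given by an arbitrary choice of values for the remaining blocks. When $S$ is ground, a **world** of $S$ is an injective reading. A reading *satisfies* $\alpha=\alpha^\circ(\vec t)$ if $\mathcal T\models\alpha^\circ(\theta\vec t)$.

Let $A$ be a finite set of assertions with $\mathsf{pubs}(A)\subseteq D(S)$. We write $S;A\models\gamma$ if $\mathsf{pubs}(\gamma)\subseteq D(S)$ and every world that satisfies $A$ satisfies $\gamma$. We write $S;A\models_0\gamma$ for the same condition with all readings in place of worlds.

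The intruder works with concrete terms and uses $\models$. As in [RSS22], honest agents must justify their sends without knowing the values of the variables they have received. They use $\models_0$.

To compare this with the proof system $\vdash_a$ of [RSS22], take the algebra of that paper. It has pairing, encryption $\{t\}_k$, the two projections, and a decryption rule for each key. Let $\Delta$ consist of its public spare name $\mathsf m$. We read its public terms occurrence by occurrence, as above. We also close its grammar under substitution, so that any term may stand in key position.

**Theorem 2.4.** In this algebra, let $A\cup\{\gamma\}$ consist of assertions $\exists\vec x.\,t\bowtie u$. Suppose that $\mathsf{pubs}(A)\cup\{\mathsf m\}\subseteq S$ and that some ground instance of $A$ is true. Then $S;A\vdash_a\gamma$ iff $S;A\models_0\gamma$. If $S$ is ground, both are equivalent to $S;A\models\gamma$.

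The proof is in Appendix B.

### 2.4 Remarks about the semantics

- The identity is a world, so true assertions entail only true assertions. Truth alone does not suffice. If $c=\mathsf{hash}(n)$ is opaque, a world may map it to a name, so the intruder cannot assert $\exists x.\,c\bowtie\mathsf{hash}(x)$ unaided.
- Injectivity says that the intruder can compare two terms that it holds. As in [RSS22], the success or failure of a decryption does not by itself produce an assertion.
- Data values play the part of votes in [RSS22]. Everyone has them, and the secret is which value lies inside which term. Keys and nonces are names.
- Any proof system that is sound for $\models$ gives an intruder who is no stronger than ours. A protocol that is secure in our sense is secure against all such intruders.

## 3 Derivability problem for first-order assertions

### 3.1 Similar tuples

We need the same tools in $\mathcal T$ and in $D(S)$. So let $\mathfrak F$ be the free $\Sigma$-algebra on a set of leaves $\Delta\uplus B$. Assign *states* to its terms by a homomorphism into an algebra with at most $M$ elements. We require that the state of a term tells whether it is in $\Delta$, in $B$ or compound, and gives its constructor. The state of a data value must depend only on the unary relations that it satisfies.

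For tuples of data values, $\vec d\equiv_m\vec d'$ means that they satisfy the same $L$-formulas, with equality, of quantifier rank at most $m$. We write $\mathsf{st}_e(\vec a)$ for the set of subterms that occur at depth at most $e$ in a component of $\vec a$. A position $p$ in a tuple selects a component and a path in it, and $|p|$ is the length of the path.

**Definition 3.1.** We write $\vec a\sim_e\vec b$ if the following hold.

- The two tuples have the same positions of depth at most $e$.
- The map $\vec a|_p\mapsto\vec b|_p$ is a well-defined, state-preserving bijection $\mathsf{st}_e(\vec a)\to\mathsf{st}_e(\vec b)$.
- It sends the tuple of data values in $\mathsf{st}_e(\vec a)$ to an $\equiv_e$-equivalent tuple.

Let $X\subseteq\mathfrak F$ be finite. A compound member of $X$ is **inner** if all its arguments are in $X$, and **loose** otherwise. An **$m$-embedding** of $X$ is a state-preserving injection $h:X\to\mathfrak F$ such that $h(\mathsf f(\vec x))=\mathsf f(h\vec x)$ for inner $\mathsf f(\vec x)$, and $\vec d\equiv_m h\vec d$ for the tuple $\vec d$ of data values in $X$.

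Clearly $\sim_e$ implies $\sim_d$ for $d\le e$. If $h$ is an $m$-embedding of a set containing $\mathsf{st}_d(\vec a)$, with $d\le m$, then $\vec a\sim_d h\vec a$.

The next four lemmas are proved in Appendix A. The first three hold in any free algebra.

**Lemma 3.2 (Pumping).** Let states be given by a homomorphism into an algebra with at most $M$ elements. Every term has the same state as some term of height less than $M$. If $\mathsf{ht}(t)\ge M$, there are a term $u$, a one-hole context $C$ and a non-trivial one-hole context $E$ such that, for all $j\ge0$, the term $C[E^j[u]]$ has the state of $t$ and height less than $(j+2)M$.

**Lemma 3.3 (Avoidance).** Let $s\ne t$ be terms with variables, and let $v$ be a variable. At most one ground value for $v$ makes $s$ and $t$ identical.

**Lemma 3.4 (Independence).** A homomorphism from a free algebra to $\mathcal T$ is injective iff the image of no generator lies in the constructor closure of the images of the other generators.

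**Lemma 3.5 (Extension).** From $m$, $M$ and $\mathit{ar}$ one can compute $e$ with the following property. If $\vec a\sim_e\vec b$, and $X$ contains the components of $\vec a$ and has at most $m$ elements, then $X$ has an $m$-embedding $h$ with $h\vec a=\vec b$. All values of $h$ have height at most $\mathsf{ht}(\vec b)+e$.

**Lemma 3.6 (Locality).** From a template $\varphi(\vec z)$ one can compute $d=d(\varphi)$ such that, in $\mathcal T$, tuples with $\vec a\sim_d\vec b$ agree on $\varphi$. If $\varphi=\exists\vec x.\psi$ holds at $\vec a$, it has witnesses of height at most $\mathsf{ht}(\vec a)+d$.

*Proof.* By adding a block of existential quantifiers at each atom, we may assume that the atoms are $x\bowtie y$, $x\bowtie\mathsf f(\vec y)$, $\mathsf r(\vec x)$ and $x\in\mathcal L$. For these, take $d=1$. For Boolean combinations, take the maximum.

Let $\varphi=\exists\vec x.\psi$ and $d'=d(\psi)$. Put $m=(|\vec z|+|\vec x|)\,\mathit{ar}^{d'+1}$, and let $d$ be given by Lemma 3.5. Suppose that $\psi(\vec a,\vec w)$ holds and $\vec a\sim_d\vec b$. Embed $\mathsf{st}_{d'}(\vec a\vec w)$ by an $h$ with $h\vec a=\vec b$. Then $\vec a\vec w\sim_{d'}\vec b\,h\vec w$, so $\psi(\vec b,h\vec w)$ holds. Taking $\vec b=\vec a$ gives the height bound. ∎

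A **shape** is a term whose leaves are names and *data variables*, which range over $\Delta$. An $L$-formula **expresses** a condition on shapes if it is equivalent to that condition in every $\mathfrak D$ and for all values of the data variables.

**Lemma 3.7.** From a template $\varphi$ and shapes $\vec s$ one can compute an $L$-formula that expresses $\mathcal T\models\varphi(\vec s)$.

*Proof.* Atoms give quantifier-free formulas, and Boolean connectives are kept. For $\exists\vec x.\psi$, Lemma 3.6 bounds the height of the witnesses, and hence their number of leaves. Permutations of names are automorphisms of $\mathcal T$. So we may assume that the witnesses use only the names of $\vec s$ and a fixed finite set of other names. Take the disjunction over the finitely many resulting shapes, and quantify their new data variables existentially. ∎

### 3.2 Transferring worlds

Fix a finite ground set $S$. Let $D=D(S)$, let $N$ be its set of derivable names, and let $O$ be its set of opaque terms. For a template $\varphi$, write $S\Vdash\varphi(\vec a)$ if $\vec a$ lies in $D$ and $\mathcal T\models\varphi(\theta\vec a)$ for every world $\theta$. Entailment is the case where $\varphi$ is an implication.

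We view $D$ as the free algebra on $\Delta\uplus B$, where $B=N\cup O$. The **profile** of $g\in D$ has three components:

1. its head, which is its constructor if $g$ is transparent, a fixed mark if $g\in\Delta$, and $g$ itself if $g\in B$;
2. the set of opaque blocks in its decomposition;
3. the function $Q^O\to Q$ that gives the state of $g$ when states are assigned to the opaque blocks.

Profiles define a homomorphism into a finite algebra, whose size is bounded in terms of $|Q|$, $|\Sigma|$ and $|B|$. They meet the requirements of Section 3.1. We write $\approx_e$ for the relation $\sim_e$ on $D$, with profiles as states.

**Theorem 3.8 (Transfer).** From a template $\varphi$ and a number $\kappa$ one can compute $e$ and $m$ with the following property. Let $|N\cup O|\le\kappa$ and $\vec a\approx_e\vec b$. If some world $\theta$ has $\mathcal T\models\varphi(\theta\vec a)$, then some world $\theta'$ has $\mathcal T\models\varphi(\theta'\vec b)$ and
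$$\mathsf{ht}(\theta' c)\le m\,(\mathsf{ht}(\vec b)+e+2|Q|)\quad\text{for all }c\in O.$$

*Proof.* Let $d=d(\varphi)$ and $m=|\vec a|\,\mathit{ar}^{d+1}+\kappa+d$. Take $e$ from Lemma 3.5 for profiles. Put
$$W=\mathsf{st}_d(\theta\vec a)\cup\theta(O),\qquad G=\{g\in D\mid\theta g\in W\}.$$
Then $|G|\le|W|\le m$, and $G$ contains $\vec a$ and $O$. Lemma 3.5 gives an $m$-embedding $h:G\to D$ with $h\vec a=\vec b$. It fixes $O$, since it preserves heads.

Call $w\in W$ *visible* if $w=\theta g$ with $g\in G\setminus O$, and *hidden* otherwise. The hidden terms are those in $\theta(O)$ and those in $W\setminus\theta(D)$. Two facts follow from the injectivity of $\theta$.

- **(H1)** A hidden term contains a name outside $N$. Otherwise it lies in $\langle\Delta\cup N\rangle\subseteq D\setminus O$ and is fixed by $\theta$, so it is visible.
- **(H2)** A hidden compound term has an argument outside $\theta(D)$. Otherwise it is the image of a transparent term.

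*A first approximation.* For each hidden $w$ that is loose in $W$, choose a distinct name $n_w$ that is not in $N$ and does not occur in $W$. We define $H_0:W\to\mathcal T$, together with the reading $\theta_0$ given by $\theta_0(c)=H_0(\theta c)$ for $c\in O$:
$$H_0(w)=\begin{cases}\theta_0(hg)&\text{if $w=\theta g$ is visible,}\\ w&\text{if $w$ is a hidden name,}\\ \mathsf f(H_0\vec w)&\text{if $w=\mathsf f(\vec w)$ is hidden and inner,}\\ n_w&\text{if $w$ is hidden and loose.}\end{cases}$$
This is a recursion on the height of $w$. In the first case, $hg$ has the same opaque blocks as $g$, and for each such block $c$ the term $\theta c$ is a proper subterm of $w$.

*The maps $\theta_0$ and $H_0$ are injective.* Form the disjoint union $Y=D\uplus(W\setminus\theta(D))$. Let $J:Y\to\mathcal T$ be $\theta_0$ on the first part and $H_0$ on the second. Define $j:W\to Y$ by $j(\theta g)=hg$, and by $j(w)=w$ outside $\theta(D)$. Then $j$ is injective and $H_0=J\circ j$. It suffices to show that $J$ is injective.

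The set $Y$ is the disjoint union of $\Delta\cup N$, the transparent terms, and the $j$-images of the hidden terms. We sort its elements into two kinds.

- The *atomic* elements are those of $\Delta\cup N$, and the $j(w)$ where $w$ is a hidden name or a hidden loose term. By (H1) and the choice of the $n_w$, the map $J$ sends them to distinct leaves.
- The *composite* elements are the transparent $\mathsf f(\vec g)$, with components $\vec g$, and the $j(w)$ where $w=\mathsf f(\vec w)$ is hidden and inner, with components $j\vec w$. The map $J$ sends each of them to $\mathsf f$ applied to the $J$-images of its components.

Two distinct composite elements never have the same constructor and components. This is clear if both are transparent. If both come from hidden terms, it follows from the injectivity of $j$. In the mixed case, (H2) gives the hidden one a component outside $D$. Induction on the height of $J(y)$ now shows that $J(y)=J(y')$ implies $y=y'$.

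*Restoring the states.* Let $w$ be hidden and loose. It contains a name, by (H1). Apply Lemma 3.2 to $\tau$ paired with a bit that records the presence of a name, and then replace every name by $n_w$. We get a compound term $w^\dagger$ of height less than $2|Q|$ and state $\tau(w)$, which contains $n_w$ and no other name.

Let $\zeta$ be the endomorphism of $\mathcal T$ that maps each $n_w$ to $w^\dagger$ and fixes all other leaves. The name $n_w$ occurs in the image of no other leaf, so $\zeta$ is injective by Lemma 3.4. Put $\theta'=\zeta\theta_0$ and $H=\zeta H_0$. Then $\theta'$ is a world, $H$ is injective, and $H(\theta g)=\theta'(hg)$ for all $g\in G$.

*The map $H$ is an $m$-embedding of $W$.* It preserves states, by induction on height. For hidden $w$ this is immediate. For visible $w=\theta g$, the terms $g$ and $hg$ have the same profile, and $\tau(\theta'c)=\tau(\theta c)$ for their opaque blocks $c$ by induction.

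By definition, $H$ commutes with the constructor at each hidden inner term. If $\theta g$ is visible and inner, then $g=\mathsf f(\vec g)$ is transparent and $\vec g$ lies in $G$. So $hg=\mathsf f(h\vec g)$, and $H$ commutes there too. Finally, the data values in $W$ are exactly those in $G$, and $H$ agrees with $h$ on them.

Hence $\theta\vec a\sim_d H\theta\vec a=\theta'\vec b$, and Lemma 3.6 gives $\mathcal T\models\varphi(\theta'\vec b)$. The recursion has depth at most $m$, and each step adds at most $\mathsf{ht}(\vec b)+e+2|Q|$ to the height. ∎

**Theorem 3.9.** From a template $\varphi$, a finite set $S$ of shapes and a tuple $\vec a$ of shapes, one can compute an $L$-formula that expresses $S\Vdash\varphi(\vec a)$.

*Proof.* Split into cases according to which data variables are equal. In each case, Observation 2.2 yields $N$ and $O$, tells whether $\vec a$ is derivable, and if so decomposes it into blocks.

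Apply Theorem 3.8 to $\neg\varphi$ with $\vec b=\vec a$. It shows that we need only check worlds whose values on $O$ have a computable bounded height. Up to a permutation of the names outside $N$, these values have finitely many shapes, with new data variables $\vec v$.

By Lemma 3.4, such a reading $\theta$ is injective iff no $\theta c$ lies in $\langle\Delta\cup N\cup\theta(O\setminus\{c\})\rangle$. This is a computable Boolean combination $\mathit{Inj}_\theta$ of equalities among $\vec v$. Take the conjunction, over all these shapes, of $\forall\vec v\,(\mathit{Inj}_\theta\to\psi_\theta)$, where $\psi_\theta$ expresses $\mathcal T\models\varphi(\theta\vec a)$ by Lemma 3.7. ∎

## 4 Protocols and the insecurity problem

We follow [RSS22], with two additions. A step may have a *guard*, so that an agent can test a received value before making a claim about it. Also, a protocol refers to data values through a tuple $\vec p$ of data variables, called its *parameters*.

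**Definition 4.1.** A **step** $\beta\Rightarrow_\chi\alpha$ receives the assertion $\beta$, tests the assertion $\chi$, and sends the assertion $\alpha$. A **role** is a finite sequence of steps, and a **protocol** is a finite set of roles. A free variable of a role, other than a parameter, is an *intruder variable* if it first occurs in a received assertion. Otherwise it is an *agent variable*.

A **session** is a prefix of a role, assigned to an honest agent, with names substituted for its agent variables. Different sessions have disjoint intruder variables.

A term $t$ is sent as $t\bowtie t$. An **instance** consists of:

- the constructors and destructor rules, and a protocol;
- finitely many honest agents, with a finite initial set $X_u$ for each of them and a set $X_I$ for the intruder, all built from names and parameters;
- a secret assertion $\gamma$, whose only free variables are parameters;
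- a bound $K$.

**Definition 4.2.** Fix $\mathfrak D$ and values for the parameters. Let $\xi$ be an interleaving of sessions, whose $i$-th step $\beta_i\Rightarrow_{\chi_i}\alpha_i$ belongs to the agent $u_i$, for $1\le i\le n$. Put
$$A_i=\{\alpha_1,\dots,\alpha_i\},\qquad T_i=X_I\cup\mathsf{pubs}(A_i).$$
Let $\Phi_i$ contain $\beta_j$ and $\chi_j$ for all $j\le i$ with $u_j=u_i$. Let $U_i$ consist of $X_{u_i}$ and the public terms of these $\beta_j$. For a ground substitution $\sigma$ of the intruder variables, $(\xi,\sigma)$ is a **run** if for all $i$:

- **(R1)** $\sigma(T_{i-1});\sigma(A_{i-1})\models\sigma(\beta_i)$;
- **(R2)** $\mathcal T\models\sigma(\chi_i)$;
- **(R3)** $\mathsf{pubs}(\chi_i)\subseteq D(U_i)$ and $U_i;\Phi_i\models_0\alpha_i$.

It is a **$K$-bounded attack** if it has at most $K$ sessions and $\sigma(T_n);\sigma(A_n)\models\gamma$. The **insecurity problem** asks whether such an attack exists.

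The identity is a world and $\sigma$ is a reading of $U_i$. By induction on the steps, every assertion in a run is therefore true under $\sigma$. So by Theorem 2.4, a protocol without guards in the core language of [RSS22] has the same attacks whether one uses our entailments or $\vdash_a$.

**Theorem 4.3 (Main theorem).** From an instance one can compute an $L$-formula $\Psi(\vec p)$ such that, for every $L$-structure $\mathfrak D$ and all parameter values $\vec d$, there is a $K$-bounded attack iff $\mathfrak D\models\Psi(\vec d)$.

If quantifier blocks in the instance are nested at most $q$ deep, the running time is bounded by a tower of $O(q+1)$ exponentials in the size of the instance.

## 5 Insecurity reduces to the theory of the data

We show that if there is an attack, there is one whose height is bounded independently of $\mathfrak D$.

### 5.1 Preliminaries

Fix $\mathfrak D$, the parameter values, and an attack $(\xi,\sigma)$. Put $\beta_{n+1}=\gamma$. For $0\le i\le n$, let $\vec t_i$ list the public terms of $\alpha_1,\dots,\alpha_i,\beta_{i+1}$. Let
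$$\varphi_i=(\alpha_1^\circ\wedge\dots\wedge\alpha_i^\circ)\to\beta_{i+1}^\circ,$$
where the templates use disjoint variables. Write the conjunction of the guards as $\chi(\vec s)$, with $\chi$ a template. Condition (R3) does not involve $\sigma$. The conditions that do are
$$\sigma(T_i)\Vdash\varphi_i(\sigma\vec t_i)\quad(0\le i\le n),\qquad\qquad\mathcal T\models\chi(\sigma\vec s).\tag{$*$}$$

Every intruder variable occurs in some $\vec t_j$. Moreover, every variable of $T_i$ occurs in some $\vec t_j$ with $j<i$, since it was received before it was sent.

Let $\mathcal C$ be the set of subterms of $T_n$, of the $\vec t_i$ and of $\vec s$. Put $S_i=\sigma(T_i)$ and $D_i=D(S_i)$. Both increase with $i$.

### 5.2 Typed terms

A ground term is **typed** if it is $\sigma(t)$ for some $t\in\mathcal C$ that is not a variable.

**Lemma 5.1.** If $g\in\mathsf{st}(S_i)$ is untyped and not a data value, then $g$ is compound and all its arguments lie in $D_j$ for some $j<i$.

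*Proof.* We may assume that $i$ is least with $g\in\mathsf{st}(S_i)$. As $g$ is untyped, it is a subterm of $\sigma(x)$ for a variable $x$ of $T_i$. This variable occurs in some $\vec t_j$ with $j<i$, so $g$ is a subterm of a member of $D_j$. Decompose that member into blocks of $S_j$. Every block is a data value or lies in $\mathsf{st}(S_j)$, so $g$ is not a subterm of a block. Hence $g$ is transparent for $S_j$. ∎

**Observation 5.2.** All opaque terms of $S_i$, and all names occurring in $S_i$, are typed. Each $\sigma(x)$ is a subterm of a derivable term, so all names occurring in $\sigma(\mathcal C)$ are typed too.

In particular, each $S_i$ has at most $|\mathcal C|$ blocks other than data values. Choose $e\ge d(\chi)$ large enough for Theorem 3.8 with $\kappa=|\mathcal C|$ and each $\neg\varphi_i$.

### 5.3 The small substitution $\sigma^*$

Let $R$ consist of $\mathsf{st}_e(\sigma(\mathcal C))$ and the following terms. Whenever a substitution $\rho$ maps the major premise of a destructor rule to a typed term, include $\rho(l)$ for every subterm $l$ of a premise of that rule.

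The typed term and the rule determine $\rho$, so $|R|$ has a computable bound. Typed compound terms are inner in $R$, and so is $\rho(l)$ when $l$ is compound. Hence every loose member of $R$ is a subterm of $\sigma(\mathcal C)$.

Introduce a variable $x_r$ for each $r\in R$. For compound $r\in R$, its **context** $C_r$ is obtained by replacing each outermost proper subterm $r'\in R$ by $x_{r'}$. We write $r=C_r[\vec r]$. If $r$ is inner, $C_r$ is a single constructor applied to variables. If $r$ is loose, all its names are in $R$, by Observation 5.2. So the leaves of a context are always variables and data values.

Among terms with such leaves, call two *equivalent* if they have the same constructor at the root (or are both leaves), contain the same variables, and induce the same function $Q^R\to Q$. The equivalence classes form a finite algebra. Let $M\ge2$ be a computable bound on its size. Call a context *tall* if its height is at least $M$.

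**Lemma 5.3 (Zapping).** There is an injection $h:R\to\mathcal T$ that fixes leaves and satisfies
$$h(r)=C'_r[h\vec r]\qquad\text{for compound }r=C_r[\vec r].$$
Here $C'_r$ is equivalent to $C_r$, has height less than $(|R|^2+2)M$, and equals $C_r$ unless $C_r$ is tall.

*Proof.* Define $\hat r$ by recursion on $r\in R$. If $r$ is a leaf, $\hat r=r$. If $C_r$ is tall, $\hat r$ is a new variable $v_r$. Otherwise $\hat r$ is $C_r$ with each $x_{r'}$ replaced by $\hat r'$. Replacing every $v_r$ by $r$ recovers the original terms, so the $\hat r$ are pairwise distinct.

Instantiate the $v_r$ one at a time, in order of increasing height of $r$, keeping these terms distinct. When $v_r$ is reached, the terms for the components of $\vec r$ are already ground. Lemma 3.2 supplies $|R|^2+1$ contexts equivalent to $C_r$ and of the required height. Their instances at these ground terms have strictly increasing sizes, so they are distinct. Lemma 3.3 excludes at most $|R|^2$ values for $v_r$, so one of them can be used. Let $h(r)$ be the final value of $\hat r$. ∎

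By induction, $h$ preserves $\tau$. It fixes data values and commutes with constructors at inner terms, so it is an $e$-embedding of $R$. Its values have height at most $|R|(|R|^2+2)M$.

Define $\sigma^*(x)=h(\sigma x)$. Then $\sigma^*(t)=h(\sigma t)$ for all $t\in\mathcal C$. Put $S_i^*=\sigma^*(T_i)=h(S_i)$ and $D_i^*=D(S_i^*)$.

**Lemma 5.4.** If $r\in R\cap D_i$, then $h(r)\in D_i^*$.

*Proof.* For a ground term $g$, let $\mathsf{fr}(g)$ be the set of outermost subterms of $g$ that lie in $R$. Thus $\mathsf{fr}(g)=\{g\}$ when $g\in R$. We show that $g\in D_i$ implies $h(\mathsf{fr}(g))\subseteq D_i^*$. We use induction on $i$, and within it induction on a normal proof of $g$.

- If $g\in S_i$, then $h(g)\in S_i^*$. If $g$ is a data value, there is nothing to prove.
- Let $g=\mathsf f(\vec g)$ be obtained by a constructor, and let $F=\bigcup_j\mathsf{fr}(g_j)$. By induction, $h(F)\subseteq D_i^*$. If $g\notin R$, then $\mathsf{fr}(g)=F$. If $g\in R$, the variables of $C'_g$ are the $x_r$ with $r\in F$, so $h(g)\in\langle h(F)\cup\Delta\rangle$.
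- Let $g$ be obtained by a destructor rule under $\rho$, with a typed major premise. The premises and the conclusion lie in $R$, and $h(\rho(l))=(h\circ\rho)(l)$ for every subterm $l$ of the rule. By induction, the images of the premises are in $D_i^*$. The same rule derives $h(g)$.
- Let $g$ be obtained by a destructor with an untyped major premise. That premise lies in $\mathsf{st}(S_i)$, so $g\in D_j$ for some $j<i$ by Lemma 5.1. The outer induction gives $h(\mathsf{fr}(g))\subseteq D_j^*\subseteq D_i^*$. ∎

We next compare the two algebras of derivable terms. Fix $i$, and let $N$ and $O$ be the derivable names and opaque terms of $S_i$. They lie in $R$. By Lemma 5.4, there is a homomorphism $\eta:D_i\to D_i^*$ that fixes $\Delta\cup N$ and maps each $c\in O$ to $h(c)$.

**Lemma 5.5.** The map $\eta$ is injective. Moreover, there is a tuple $\vec b$ in $D_i$ with $\vec b\approx_e\sigma\vec t_i$ and $\eta\vec b=\sigma^*\vec t_i$.

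*Proof.* We first show the following, by induction on $r$:
$$\text{if }r\in R\cap\mathsf{st}(S_i)\text{ and }h(r)\in\eta(D_i),\text{ then }r\in D_i.\tag{$\dagger$}$$
Let $h(r)=\eta(g)$. If $g$ is a data value, so is $r$. If $g\in N\cup O$, then $h(r)=h(g)$, so $r=g$. Otherwise $g=\mathsf f(\vec g)$ is transparent and $r$ is compound. If $r$ is untyped, Lemma 5.1 gives $r\in D_i$. If $r$ is typed, it is inner. Then $r=\mathsf f(\vec r)$ with $h\vec r=\eta\vec g$, and the induction hypothesis applies to $\vec r$.

The images of the blocks under $\eta$ are distinct. If $\eta$ were not injective, Lemma 3.4 would therefore give $c\in O$ such that all arguments of $h(c)$ lie in $\eta(D_i)$. But $c$ is inner in $R$ and lies in $\mathsf{st}(S_i)$. By $(\dagger)$, all its arguments would be derivable, contradicting opacity.

Now let $r=C_r[\vec r]\in R$ be transparent for $S_i$. The compound subterms of $r$ at non-root constructor nodes of $C_r$ lie outside $R$, so they are untyped. By Observation 5.2, they are transparent whenever they are derivable. Descending from the root, we find that $\vec r$ lies in $D_i$.

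We can therefore define $r^\bullet\in D_i$ for $r\in R\cap D_i$, by
$$r^\bullet=r\ \text{ if $r$ is a block},\qquad r^\bullet=C'_r[\vec r^{\,\bullet}]\ \text{ if $r$ is transparent}.$$
By induction, $\eta(r^\bullet)=h(r)$. So $r\mapsto r^\bullet$ is injective.

For a compound context $C$ and a tuple $\vec g$ in $D_i$, the profile of $C[\vec g]$ depends only on the equivalence class of $C$ and the profiles of $\vec g$. So $r\mapsto r^\bullet$ preserves profiles. It also fixes data values, and commutes with the constructor at every transparent term whose arguments are in $R$. Thus it is an $e$-embedding of $R\cap D_i$ in the free algebra $D_i$.

The set $R\cap D_i$ contains all subterms of $\sigma\vec t_i$ down to depth $e$ in that algebra. Take $\vec b=(\sigma\vec t_i)^\bullet$. ∎

**Theorem 5.6.** The pair $(\xi,\sigma^*)$ is an attack. The values of $\sigma^*$ contain only names from $\mathcal C$. Their heights have a bound computable from the instance and $\xi$, independently of $\mathfrak D$ and the parameter values.

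*Proof.* Only $(*)$ remains to be checked. We have $\sigma\vec s\sim_e\sigma^*\vec s$, so the guards hold by Lemma 3.6. By Lemma 5.4, each $\sigma^*\vec t_i$ lies in $D_i^*$.

Suppose that a world $\theta$ of $S_i^*$ has $\mathcal T\models\neg\varphi_i(\theta\sigma^*\vec t_i)$. Take $\eta$ and $\vec b$ from Lemma 5.5. Then $\theta\eta$ is a world of $S_i$, and $\mathcal T\models\neg\varphi_i(\theta\eta\vec b)$. Since $\vec b\approx_e\sigma\vec t_i$, Theorem 3.8 gives a world $\theta'$ of $S_i$ with $\mathcal T\models\neg\varphi_i(\theta'\sigma\vec t_i)$. This contradicts $(*)$ for $\sigma$. ∎

### 5.4 The formula for insecurity

*Proof of Theorem 4.3.* Condition (R3) lets an agent use only names that occur in its initial set or in something it has received. By induction along the run, all values of agent variables occur in the instance. So, up to renaming variables, there are finitely many interleavings $\xi$ to consider.

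For each $\xi$, condition (R3) is expressed by an $L$-formula $\mathit{Hon}_\xi(\vec p)$. To see this, split into cases according to which parameters are equal, and decompose the public terms into blocks of $U_i$. Replace every block that is a variable or opaque by a new universally quantified variable. This turns $U_i;\Phi_i\models_0\alpha_i$ into a statement about $\mathcal T$, to which Lemma 3.7 applies.

By Theorem 5.6, it suffices to consider finitely many substitutions $\sigma$ whose values are shapes, with new data variables $\vec v$. By Theorem 3.9 and Lemma 3.7, condition $(*)$ for such a $\sigma$ is expressed by an $L$-formula $\mathit{Att}_{\xi,\sigma}(\vec p,\vec v)$. Put
$$\Psi(\vec p)=\bigvee_\xi\Big(\mathit{Hon}_\xi(\vec p)\wedge\bigvee_\sigma\exists\vec v.\ \mathit{Att}_{\xi,\sigma}(\vec p,\vec v)\Big).$$
Nothing in this construction depends on $\mathfrak D$.

The templates used have at most $q+2$ nested quantifier blocks, including those added at atoms and for (R3). The bound in Lemma 3.6 grows by a fixed number of exponentials per block. All other bounds and enumerations add a fixed number of exponentials. This gives the stated running time. ∎

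## 6 Applications and Extended Syntax

### 6.1 Arithmetic certificates

Definable constants, such as $0$ and $10$ in Example 1.1, can be treated as parameters and then fixed in $\Psi$ by their definitions. Similarly, automata may test any definable set of data values: add a symbol for it to $L$, and substitute its definition in $\Psi$.

**Corollary 6.1.**

1. For every $\mathfrak D$, the insecurity problem for instances without parameters is many-one equivalent to the first-order theory of $\mathfrak D$. For no $\mathfrak D$ is it elementary recursive.
2. Over $(\mathbb Z,+,<)$ and over $(\mathbb R,+,\times,<)$, insecurity is decidable. The insecure parameter values form a Presburger-definable set and a semialgebraic set respectively, and a definition can be computed.
3. For an instance without parameters in the vocabulary of rings, it is decidable whether it is secure over $\mathbb F_p$ for all primes $p$, and whether it is secure for all but finitely many.

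*Proof.* Theorem 4.3 gives one reduction in (1). For the other, take the empty protocol and a sentence $\gamma$ without public terms. There is an attack iff $\mathcal T\models\gamma$. Being a data value is a regular predicate, so every $L$-sentence can be relativized to such a $\gamma$. The same instances include the theory of pairing on $\mathcal T$. The theory of any injective binary function on an infinite set is non-elementary [FR79, Chapter 8].

Part (2) follows from the decision procedures of Presburger and Tarski. For (3), Ax [Ax68] proved that one can decide whether a sentence holds in $\mathbb F_p$ for all $p$, and whether it holds for all but finitely many $p$. Apply this to $\neg\Psi$. ∎

### 6.2 Predicates and *says*

The model of the FOO voting protocol in [RSS17, RSS22] uses list membership, uninterpreted predicates and *says*. Membership in a fixed list is a disjunction of equalities. To include the other two, let sends, receives and $\gamma$ be **extended assertions**:
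$$\varepsilon:=\alpha\mid P(\vec t)\mid t\ \mathit{says}\ \varepsilon\mid\varepsilon\wedge\varepsilon\mid\varepsilon\vee\varepsilon\mid\exists x.\varepsilon .$$
Here $\alpha$ is any formula of Section 2.2. So the new constructs do not occur under negation or a universal quantifier.

We read $t\ \mathit{says}\ \varepsilon$ as $\varepsilon\wedge\mathit{Sig}_{\tilde\varepsilon}(t,\vec u)$. The tuple $\vec u$ lists the outermost subterms of $\varepsilon$ that contain no variable bound in $\varepsilon$. The label $\tilde\varepsilon$ is what remains when these are removed, up to renaming bound variables.

The instance gives each agent $a$ two names $\mathit{pk}_a,\mathit{sk}_a$. Let $Z(S)$ be the set of agents both of whose keys are in $D(S)$. An interpretation of the predicates over $\mathcal T$ is *$Z$-admissible* if every $\mathit{Sig}$ atom with first argument $\mathit{pk}_a$, for $a\in Z$, is true. Entailment from $S$ now quantifies also over all $Z(S)$-admissible interpretations. Thus whoever holds a key pair can sign anything that they can assert.

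**Theorem 6.2.** A formula $\Psi$ as in Theorem 4.3 can also be computed for instances with extended assertions.

*Proof.* Consider an entailment with goal template $\varepsilon$, and fix $Z$. Write the conjunction of the hypothesis templates as $\exists\vec y.\bigvee_j(\psi_j\wedge\bigwedge\Gamma_j)$. Here $\psi_j$ has no uninterpreted predicates, and $\Gamma_j$ is a finite set of predicate atoms.

Obtain $\varepsilon_j$ from $\varepsilon$ by replacing each $P(\vec u)$ by the disjunction of the equalities $\vec u\bowtie\vec t$, over all $P(\vec t)\in\Gamma_j$. If $P$ is a $\mathit{Sig}$ predicate, add the disjuncts $u_1\bowtie\mathit{pk}_a$ for $a\in Z$. These formulas define the least $Z$-admissible interpretation that satisfies $\Gamma_j$ at $\vec y$. Since $\varepsilon$ is monotone in the predicates, a reading satisfies the implication under all $Z$-admissible interpretations iff it satisfies
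$$\forall\vec y.\ \bigwedge_j(\psi_j\to\varepsilon_j).$$

For (R3), compute $Z(U_i)$ in each case of equalities among the parameters, and use this formula. For the intruder, take a disjunction over all choices of sets $Z_0,\dots,Z_n$. Use the formula for $Z_i$ as $\varphi_i$, with the keys of $Z_i$ appended to $\vec t_i$. Condition $(*)$ then forces $Z_i\subseteq Z(\sigma T_i)$. This is sound, because enlarging $Z$ only removes interpretations. It is complete, because the true sets are among the choices. Section 5 now applies unchanged. ∎

The same proof allows an honest agent to start with predicate facts about names that it knows, such as the eligibility of voters. They are simply added to $\Phi_i$. The action $\mathsf{assert}$ of [RSS22] is one more condition of the form (R3).

### 6.3 Comparing lengths

Profiles are finite because regular predicates have finitely many states. This restriction cannot simply be dropped. Let $|t|$ be the number of leaves of $t$, and allow atoms $|t|=|u|$. Term algebras with a length function still have a decidable first-order theory [ZSM06].

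**Theorem 6.3.** With atoms $|t|=|u|$, insecurity is undecidable for every $\mathfrak D$. This holds for pairing and encryption, one session of two steps, quantifier-free assertions and no guards.

*Proof.* It is undecidable whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=z$ has a solution in positive integers [Mat93]. Given such a system, let $X_I=\{o\}$ for a name $o$. Let an honest agent know the names $o,n,k,\mathit{sec}$, and put $c=\{n\}_k$.

In its first step, the agent receives one term for each unknown and sends $c$. In its second step, it receives an assertion $\beta$ and sends $\mathit{sec}$. The secret is $\mathit{sec}\bowtie\mathit{sec}$. The assertion $\beta$ has a conjunct $|x|=|o|$ for each equation $x=1$, and a conjunct $|(x,y)|=|z|$ for each $x+y=z$. For each $xy=z$ it uses a new intruder variable $w$ and has the conjunct
$$\big(|c|=|o|\to|w|=|y|\big)\ \wedge\ \big(|c|=|(o,o)|\to|w|=|(y,y)|\big)\ \wedge\ \big(|c|=|x|\to|w|=|z|\big).$$

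The terms received in the first step lie in $\langle\{o\}\cup\Delta\rangle$. They can have any positive lengths, and all worlds fix them. After that step, $c$ is the only opaque term. By Lemma 3.4, a world may map it to any term that contains a fresh name. So $\lambda=|\theta c|$ takes every positive value.

Suppose that $\sigma(w)$ has $j$ occurrences of the block $c$ and $i$ occurrences of other blocks. Then $|\theta\sigma w|=i+j\lambda$. The first two implications hold in all worlds iff $i=0$ and $j=|\sigma y|$. The third then says that $|\sigma z|=|\sigma x|\cdot|\sigma y|$. So an attack gives a solution. Conversely, a solution gives an attack in which $\sigma(w)$ is a tuple of $|\sigma y|$ copies of $c$. ∎

## 7 Future Work

The non-elementary cost of the general problem is unavoidable, but certificates used in practice have few quantifier blocks. For these our reduction is elementary, and it would be useful to find tight bounds. Our bounds do not recover the NP bound of [RSS22] for its fragment.

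We have assumed free constructors, and data values that everyone can use. Homomorphic commitments violate both assumptions, since they compute with secret group elements. We do not know for which such algebras a reduction to the theory of the data survives.

Finally, one could restrict worlds further, so that they respect the outcome of every attempted decryption. One could also ask whether indistinguishability of two protocols with first-order assertions is expressed by a formula about data alone.

## Appendix A: Proofs for Section 3

**Proof of Lemma 3.2.** In a smallest term with a given state, no state repeats along a path. So its height is less than $M$.

If $\mathsf{ht}(t)\ge M$, some path repeats a state. Hence $t=C[E[u]]$, where $E$ is non-trivial and $E[u]$ has the state of $u$. Replace $u$, and every subterm hanging off the path to $u$, by a term with the same state and height less than $M$. Then cut out repetitions of states along the path in $C$, and along the path in $E$ above its hole. The hole of $C$ now has depth less than $M$, and the hole of $E$ has depth between $1$ and $M$. The claim follows. ∎

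**Proof of Lemma 3.3.** Take an outermost position at which $s$ and $t$ have different symbols. Substituting for $v$ can remove this difference only if one of the two subterms there is $v$. Let the other be $w$. The value $g$ must satisfy $g=w[g/v]$. Comparing sizes shows that $v$ does not occur in $w$, so $g=w$. ∎

**Proof of Lemma 3.4.** The condition is clearly necessary. Conversely, take $s\ne t$ with the same image and with least total size. If both were compound, a pair of corresponding arguments would be a smaller example. So one of them, say $s$, is a generator. It does not occur in $t$, since the images have equal size. So its image is built from the images of the other generators. ∎

**Proof of Lemma 3.5.** Put $\ell=m\cdot\mathit{ar}^M$ and $e=\ell+(\ell^2+2)M$. Then $e\ge2\ell\ge\ell+m$.

Obtain $Y$ from $X$ by adding all subterms of those members whose height is less than $M$. Then $|Y|\le\ell$, and every loose member of $Y$ has height at least $M$. It suffices to embed $Y$. Let $\iota:\mathsf{st}_e(\vec a)\to\mathsf{st}_e(\vec b)$ be the given bijection.

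*Leaves.* We extend the restriction of $\iota$ to leaves to a state-preserving injection $\lambda$, defined also on the leaves in $Y$.

On $B$, a finite state-preserving partial injection extends to a state-preserving permutation. On $\Delta$, we use the Ehrenfeucht–Fraïssé property: if $\vec d\equiv_{j+1}\vec d'$, then for each $d$ there is $d'$ with $\vec dd\equiv_j\vec d'd'$. At most $\ell$ applications are needed, so the resulting tuples are $\equiv_m$-equivalent. In particular, equalities and states are preserved.

*Terms with variables.* Call a loose member of $Y$ *anchored* if it lies in $\mathsf{st}_\ell(\vec a)$. For $x\in Y$, define
$$\hat x=\begin{cases}\lambda(x)&\text{if $x$ is a leaf,}\\ \mathsf f(\hat x_1,\dots,\hat x_k)&\text{if $x=\mathsf f(x_1,\dots,x_k)$ is inner,}\\ \iota(x)&\text{if $x$ is anchored,}\\ \text{a new variable }v_x&\text{otherwise.}\end{cases}$$
Let $\delta(x)<\ell$ be the depth of this recursion at $x$. We need two facts.

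1. If $x=\vec a|_p$ and $|p|+\delta(x)\le\ell$, then $\hat x=\vec b|_p$.
2. If $\hat x=\vec b|_p$ and $|p|+\delta(x)\le e$, then $x=\vec a|_p$.

Both follow by induction on $\delta(x)$. For inner $x$, the terms $\vec a|_p$ and $\vec b|_p$ have the same constructor, and we pass to the arguments. For leaves, use that $\lambda$ is injective and extends $\iota$. For anchored $x$, use that $\iota$ is a bijection. The fourth case cannot arise: in (1) the term $x$ lies in $\mathsf{st}_\ell(\vec a)$, and in (2) the term $\hat x$ is not a variable.

By (1), $\hat a_i=b_i$ for each component. Next, $x\mapsto\hat x$ is injective. Suppose that $\hat x=\hat y$. If one of the two is anchored, say $y=\vec a|_p$ with $|p|\le\ell$, then (2) gives $x=y$. Otherwise the form of $\hat x$ shows that $x$ and $y$ are both leaves, both inner, or both assigned variables. Then $x=y$ by the injectivity of $\lambda$, by induction, or trivially.

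*Instantiation.* Instantiate the $v_x$ one at a time. Lemma 3.2 gives $\ell^2+1$ distinct candidates with the state of $x$ and height less than $(\ell^2+2)M$. By Lemma 3.3, one of them keeps all the terms distinct.

Let $h(x)$ be the final value of $\hat x$. Then $h$ is injective, commutes with constructors at inner terms, preserves states, and agrees with $\lambda$ on leaves. Also $h\vec a=\vec b$, and every value has height at most $\ell+\max\{\mathsf{ht}(\vec b),(\ell^2+2)M\}\le\mathsf{ht}(\vec b)+e$. ∎

## Appendix B: Proof of Theorem 2.4

Let $\gamma=\exists\vec x.\,t\bowtie u$, and rename all bound variables apart. Let $T$ be $S$ together with the bound variables of $A$. Let $E$ be the set of equalities obtained from $A$ by deleting the quantifiers. The blocks of $T$ are those of $S$ and the added variables.

The system $\vdash_{eq}$ of [RSS22] derives equalities from $E$ using reflexivity on $D(T)$, symmetry, transitivity, congruence, and projection from an equality between transparent terms with the same constructor. Theorem 3.8 and Observation 3.6 of that paper give the following characterization:

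> $S;A\vdash_a\gamma$ iff $\mathsf{pubs}(\gamma)\subseteq D(S)$ and $T;E\vdash_{eq}\mu(t)\bowtie\mu(u)$ for some substitution $\mu$ of terms in $D(T)$ for $\vec x$.

The abstractability condition in that theorem holds automatically when the public terms are derivable.

*Soundness.* A reading that satisfies $A$ extends, using the witnesses, to a reading $\theta$ of $T$ that equates the two sides of each member of $E$. Every rule of $\vdash_{eq}$ preserves the property that both sides lie in $D(T)$ and have the same image under $\theta$. So $\theta\mu$ supplies witnesses for $\gamma$. Thus $\vdash_a$ implies $\models_0$, which implies $\models$ when $S$ is ground.

*Completeness.* View $D(T)$ as a term algebra whose constants are $\mathsf m$ and the derivable names, and whose unknowns are the other blocks. The true instance of $A$, with its witnesses, gives a reading $\theta_0$ of $T$ that solves $E$. If $S$ is ground, $\theta_0$ is the identity on $D(S)$.

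The standard unification algorithm therefore succeeds on $E$. It returns a most general unifier $\nu:D(T)\to D(T)$ with $\theta_0\nu=\theta_0$. Its decomposition steps are projections, and its other steps use only reflexivity, symmetry, transitivity and congruence. Hence $T;E\vdash_{eq}g\bowtie\nu(g)$ for all $g\in D(T)$.

Let $\iota:D(T)\to\mathcal T$ replace the unknowns by distinct fresh names, and let $\theta$ be the restriction of $\iota\nu$ to $D(S)$. This reading satisfies $A$. If $S$ is ground, then $\theta_0\nu=\theta_0$ shows that $\nu$ is injective on $D(S)$, so $\theta$ is a world.

Under either entailment, $\theta$ therefore satisfies $\gamma$. Write $t=t^\circ(\vec s,\vec x)$ and $u=u^\circ(\vec s,\vec x)$, where $\vec s$ lists the public terms. There are ground terms $\vec w$ with $t^\circ(\theta\vec s,\vec w)=u^\circ(\theta\vec s,\vec w)$.

Let $\rho:\mathcal T\to D(T)$ be the homomorphism that inverts $\iota$ on the leaves in its range and sends all other names to $\mathsf m$. Put $\mu(\vec x)=\rho\vec w$. Applying $\rho$ gives $t^\circ(\nu\vec s,\mu\vec x)=u^\circ(\nu\vec s,\mu\vec x)$. By congruence, $\vdash_{eq}$ equates this term with both $\mu(t)$ and $\mu(u)$. So $T;E\vdash_{eq}\mu(t)\bowtie\mu(u)$, and $S;A\vdash_a\gamma$. ∎
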